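# What You Can Undo After Rounding: Exact Rounding Rank Decompositions of Random Matrices in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we multiply two thin random matrices and keep one bit of every entry of the product. Can we efficiently find a matrix of the same rank with exactly these bits? In the worst case this task is as hard as the existential theory of the reals, already for rank 3, and its solutions may need exponentially many digits. We show that for Gaussian factors it can be solved in polynomial time. This holds for $n\times n$ matrices and every planted rank $3\le k\le n/\mathrm{polylog}\,n$. The algorithm returns integer factors with $k$ columns and $O(\log n)$ bits per entry that reproduce all $n^2$ bits. We also show that for $k\le n^{1-\Omega(1)}$ the rank of this decomposition is asymptotically optimal.

## I. Introduction

A common model for binary data is a real matrix of low rank whose entries have been thresholded. Neumann, Gemulla, and Miettinen [1] call the smallest rank that explains a binary matrix in this way its *rounding rank*. One of their opening questions is whether it is easy to find a low-rank matrix that rounds to the data.

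Their theory and their experiments point in opposite directions. The problem is NP-hard, and a solution can be too long to write down. Yet on matrices obtained by rounding a product of random factors, a local search heuristic found exact decompositions of small rank. Are such planted instances really easy? Up to which rank? Can we keep the planted rank if we may not get a single entry wrong?

In this paper we answer these questions for centered Gaussian factors. We give a polynomial-time algorithm that finds an exact decomposition of the planted rank $k$ whenever $k\le n/\mathrm{polylog}\,n$. Since every $n\times n$ matrix has rounding rank at most $n$, this is the whole range up to the polylogarithmic factor. To our knowledge, no such guarantee was known for any $k\ge3$.

Estimating the factors does not solve the problem. The smallest entry of the planted product is about $n^{-2}$ times a typical one, and the data does not determine the factors nearly that accurately. We therefore aim at a different solution, whose entries stay about $k/n$ away from the threshold. The truncated SVD comes within distance about $\sqrt{k/n}$ of it. Linearizing the problem there leaves a quadratic error that is slightly too large. We close this gap with a stability estimate for sign patterns, which lets two convex programs improve on the SVD. A cutting-plane procedure then corrects the remaining entries without raising the rank.

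## II. Definitions, Background, and Theory

### A. Definitions

**Rounding rank.** Let $\mathrm{round}_\tau(x)$ be $1$ if $x\ge\tau$ and $0$ otherwise. The *rounding rank* $\mathrm{rrank}_\tau(B)$ is the least rank of a real matrix that rounds entrywise to the binary matrix $B$. The *sign rank* of $S=2B-1$ is the least rank of a real matrix with sign pattern $S$. It lies between $\mathrm{rrank}_\tau(B)$ and $\mathrm{rrank}_\tau(B)+1$.

**Planted matrices.** Let $L,R\in\mathbb R^{n\times k}$ have independent standard normal entries. We call $B=\mathrm{round}_0(LR^T)$ a *planted matrix of rank $k$*. Scaling the rows of $L$ and $R$ to unit length gives matrices $U$ and $V$ whose rows $u_i$ and $v_j$ are independent and uniform on the sphere. We put
$$A=\sqrt k\,UV^T,\qquad S=\mathrm{sign}(A),\qquad \kappa=k/n .$$
A pair $(X,Y)$ has *margin* $\gamma$ if $S_{ij}\sqrt k\langle x_i,y_j\rangle\ge\gamma$ for all $i,j$.

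**Notation.** We treat rows as column vectors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\circ$ for the entrywise product, and $x_-=\max(-x,0)$. The submatrix of $Z$ with rows in $J$ is $Z_J$. The norm
$$\|Z\|_\sharp=\max_{|J|\le k}\|Z_J\|$$
bounds the length of every row of $Z$ and has two further properties.

- **(N1)** If $|J|\le t$ and $t\ge k$, then $\|Z_J\|\le\sqrt{2t/k}\,\|Z\|_\sharp$.
- **(N2)** The $k$ entries of $\sqrt kZp$ of largest magnitude have Euclidean norm at most $\sqrt k|p|\|Z\|_\sharp$. Every other entry has magnitude at most $|p|\|Z\|_\sharp$.

The symbol $\tilde O$ hides a fixed power of $\log n$. We assume $\kappa\le\log^{-C}n$ for a large constant $C$. Thus each of the finitely many terms $\tilde O(\kappa^c)$, $c>0$, below is smaller than any inverse power of $\log n$ that we need. *With high probability* (w.h.p.) means with probability at least $1-n^{-10}$. Any other exponent can be obtained by changing constants.

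### B. Related Work

Deciding whether the sign rank is at most 2 takes polynomial time. From rank 3 on, the problem is NP-hard and equivalent to the existential theory of the reals [2], [3]. Decompositions can require exponentially many bits [4], [1]. Alon, Moran, and Yehudayoff [3] approximate the sign rank of any matrix within a factor $O(n/\log n)$. Erickson, van der Hoog, and Miltzow [5] showed that for several geometric realizability problems, perturbed instances have solutions of small bit length. This gives short certificates, but no way to find them. Logistic PCA finds exact decompositions in experiments [1], [6], without a guarantee.

Statistical work gives *approximate* reconstructions. Spectral methods estimate the latent positions of random geometric graphs [7], [8], and Dani et al. [9] obtain small distortion in fixed dimension. One-bit matrix completion [10] estimates a low-rank matrix from noisy signs. When one factor is known, finding the other is one-bit compressed sensing, where the optimal error is about $k/n$ [11].

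We borrow several techniques. Restricting a tangent space to a subset of the entries comes from matrix completion [12]. Leave-one-out arguments are a standard route to row-wise bounds [13]. The splitting of a vector into blocks in Lemma 6 is from [14], and rounding inside the ellipsoid method goes back to [15].

### C. Main Results

**Theorem 1.** *There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Let $3\le k\le n/\log^Cn$ and let $B$ be a planted matrix of rank $k$. With probability $1-o(1)$, the algorithm on input $(B,k)$ returns $\hat L,\hat R\in\mathbb Z^{n\times k}$ with entries of size $O(n^4)$ such that*
$$\mathrm{sign}(\hat L\hat R^T)=2B-1 .$$

In particular, $\mathrm{round}_{1/2}(\hat L\hat R^T)=B$, and scaling $\hat L$ gives a decomposition for any other threshold. The output can be checked, so an unknown $k$ is handled by trying all values.

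**Theorem 2.** *Fix $\alpha>0$ and let $B$ be a planted matrix of rank $3\le k\le n^{1-\alpha}$. With probability $1-o(1)$, we have $\mathrm{rrank}_\tau(B)=(1-o(1))k$ for every $\tau$. For fixed $k$, the rounding rank equals $k$ with probability $1-o(1)$.*

### D. Properties of Planted Matrices

We use the matrix Chernoff bound [16, Th. 5.1.1 and 7.2.1] in the following form. Let $Z_1,\dots,Z_n$ be independent positive semidefinite operators of rank at most $n$ and norm at most $r$. Then w.h.p.
$$\Big\|\sum Z_i\Big\|\le1.01\Big\|\mathbb E\sum Z_i\Big\|+O(r\log n).\tag{1}$$
This bound does not depend on the dimension and so extends to Hilbert spaces. In dimension at most $n$, w.h.p. also $\lambda_{\min}(\sum Z_i)\ge0.99\,\lambda_{\min}(\mathbb E\sum Z_i)-O(r\log n)$.

**Lemma 3.** *W.h.p. all $|A_{ij}|$ are $O(\sqrt{\log n})$, and the following hold for $U$ and likewise for $V$.*

1. *$\|U\|_\sharp=O(\sqrt{\log n})$ and $\|\kappa U^TU-I\|=\tilde O(\sqrt\kappa)$.*
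2. *Any $s=\lfloor c_0k/\log n\rfloor$ or fewer rows have all singular values in $[3/4,5/4]$. Here $c_0>0$ is a constant.*
3. *Every $G$ with trace zero satisfies $\sum_i(u_i^TGu_i)^2\le\big(\frac{2.1n}{k(k+2)}+O(\log n)\big)\|G\|_F^2$.*

*Proof.* The entry bound and the first two items are standard estimates for subgaussian vectors [17, Th. 5.39 and 5.65], with a union bound over sets of rows. For the third item, apply (1) to the outer squares of $u_iu_i^T-I/k$ and use $\mathbb E(u^TGu)^2\le2\|G\|_F^2/(k(k+2))$. ∎

The next two lemmas are proved in the appendix. The first describes the truncated SVD. Let $\lambda=\mathbb E|\langle u,v\rangle|=\Theta(k^{-1/2})$.

**Lemma 4.** *Let $X$ and $Y$ consist of the top $k$ left and right singular vectors of $S$, with rows scaled to unit length. There is a fixed $\varepsilon=\tilde O(\sqrt\kappa)$ such that w.h.p., for some orthogonal matrix $O$,*
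$$\|XO-U\|_\sharp\le\varepsilon,\qquad\|YO-V\|_\sharp\le\varepsilon .$$
*Moreover, w.h.p. $\|SV-\lambda nU\|_\sharp=\tilde O(\sqrt n)$.*

All our programs are invariant under a common rotation of the factors, so in the analysis we take $O=I$.

The second lemma is the stability estimate. Rescaling rows and changing the basis do not affect signs. The lemma says that every other first-order change of the factors pushes many small entries in the wrong direction.

**Lemma 5.** *There is a constant $C_0$ with the following property. Fix $h\in[\kappa\log^{C_0}n,\ \log^{-C_0}n]$ and let $M_{ij}=\mathbf 1[|A_{ij}|\le h]$. W.h.p. each row and column of $M$ has $O(hn)$ ones, and the following holds. Let $P,Q$ have rows $p_i\perp u_i$ and $q_j\perp v_j$, and suppose that $U^TP=0$ or $Q=0$. Then $D=\sqrt k(PV^T+UQ^T)$ satisfies*
$$\|P\|_F+\|Q\|_F\le O\Big(\sqrt{\tfrac{\log n}{hn}}\Big)\,\|M\circ(S\circ D)_-\|_F .$$

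We call the support of $M$ the *band* of width $h$. Lemmas 3–5 remain true, with the same proofs, when one row of $S$ is deleted.

We say that $k$ is *large* if $k\ge\log^{C_1}n$ and *small* otherwise, where $C_1$ is a sufficiently large constant. For small $k$ we absorb powers of $k$ into $\tilde O$. For large $k$, no hidden factor depends on $C_1$.

For large $k$, a row with few violations can be repaired on its own.

**Lemma 6.** *Let $s\ge1$, $Z\in\mathbb R^{n\times k}$, $x\in\mathbb R^k$, and $\sigma\in\{\pm1\}^n$. Suppose that $e=(\sigma\circ\sqrt kZx-\gamma)_-$ satisfies $|e|\le\gamma\sqrt s/8$. Then we can find in polynomial time one of the following:*

- *a vector $p$ with $|p|\le2|e|/\sqrt k$ and $\sigma\circ\sqrt kZ(x+p)\ge\gamma/2$;*
- *a set $J$ of at most $s$ rows such that $Z_J$ has a singular value outside $[1/2,3/2]$.*

*Proof.* Maximize the smallest entry of $\sigma\circ\sqrt kZ(x+p)-\gamma/2$ over the allowed $p$. By the minimax theorem, the optimum is at least
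$$\gamma/2-\langle e,y\rangle+2|e|\,|Z^T(\sigma\circ y)|,\tag{2}$$
where $y$ is an optimal dual probability vector. Sort the coordinates of $y$ in decreasing order and cut them into blocks $J_1,J_2,\dots$ of size $s$. Then $\sum_{t\ge2}|y_{J_t}|\le1/\sqrt s$.

If some block has a singular value outside $[1/2,3/2]$, we return it. Otherwise $\frac12|y_{J_1}|\le|Z^T(\sigma\circ y)|+\frac3{2\sqrt s}$, and so $|y|\le2|Z^T(\sigma\circ y)|+4/\sqrt s$. Hence (2) is nonnegative. ∎

**Lemma 7.** *Let $\gamma=c_1\kappa/\log n$ for large $k$, where $c_1>0$ is a small constant, and let $\gamma=n^{-1.1}$ for small $k$. With probability $1-o(1)$ there is a pair $(U^\circ,V^\circ)$ with margin $2\gamma$ whose rows are within distance $\kappa$ of those of $(U,V)$. For large $k$ we can take $V^\circ=V$.*

*Proof.* The density of $A_{ij}$ is bounded by a constant. So for large $k$, w.h.p. every row of $A$ has $O(\gamma n+\log n)\le s/64$ entries of magnitude below $4\gamma$. Apply Lemma 6 to each row, with $Z=V$ and with $4\gamma$ in place of $\gamma$. Lemma 3 excludes the second outcome.

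For small $k$, put $g=n^{-1.05}$ and consider the bipartite graph of the pairs with $|A_{ij}|\le g$. A fixed tree with $t$ edges appears with probability $O(g)^t$. Hence, with probability $1-O(1/n)$, every component has at most 40 vertices.

To exclude cycles, expose the vertices of a fixed cycle of length $t\le40$ in order. If the two neighbors of the last vertex form an angle $\theta$, the cycle closes with probability $O(g\min(1,g/\sin\theta))$. Given its inner product with its predecessor, the later neighbor is uniform on a sphere of dimension $k-2\ge1$ and radius close to 1. Thus $\Pr[\sin\theta\le a]=O(a\sqrt k)$, and the cycle appears with probability $\tilde O(g^t)$. Since $ng=n^{-0.05}$, the graph is a forest with probability $1-o(1)$.

Root each tree and put $\theta_d=4^{d-41}g/\sqrt k$. Replace each vertex $x$ of depth $d\ge1$ by $x+\mathrm{sign}(\langle x,y\rangle)\theta_dy$, where $y$ is the original vector of its parent. The parent moves by at most $\theta_d/4$, so the signed inner product on this edge becomes at least $\theta_d/2$. Entries of $A$ outside the forest change by less than $g/2$. The margin is therefore $\Omega(g)\ge2\gamma$. ∎

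## III. Computing the Decomposition

The algorithm has three steps. The first improves the column factor on average. The second uses this to improve every row of the row factor. The third makes the decomposition exact.

All SVDs and convex programs are solved to a sufficiently small inverse-polynomial error, which affects only the constants.

**Step 1: Refining the columns.** Compute $X,Y$ as in Lemma 4. For unknown $X',Y'$, linearize the product as
$$T=\sqrt k\,(X'Y^T+XY'^T-XY^T).$$
Minimize the convex function $\|(S\circ T+\varepsilon^2)_-\|_F$ subject to
$$|x_i'-x_i|\le\varepsilon,\qquad|\langle x_i'-x_i,x_i\rangle|\le\varepsilon^2,\qquad\|X'-X\|\le\varepsilon\sqrt{2/\kappa},$$
and the same constraints for $Y'$. Return $Y'$.

Up to the symmetries of the problem, this reduces the average error from about $\sqrt\kappa$ to about $\kappa$.

**Proposition 8.** *W.h.p. $\|Y'-V\|=\tilde O(1)$, and we can write*
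$$y_j'=d_jv_j-G^Tv_j+q_j',\qquad\|G\|_F+\|Q'\|_F=\tilde O(\kappa\sqrt n),$$
*where $d_j\ge1/2$, $|d_j-1|\le\|G\|_F+\tilde O(\kappa)$, and $|d-\mathbf1|=\tilde O(1+\kappa\sqrt n)$.*

*Proof.* The pair $(U,V)$ is feasible. For this pair, $T=A-E$ with $E=\sqrt k(U-X)(V-Y)^T$. By (N2), the optimum is at most $\sqrt{nk}\,\varepsilon^2$.

For the computed solution put $P=X'-U$, $Q=Y'-V$, and $D=\sqrt k(PV^T+UQ^T)$. The rows of $P$ and $Q$ have length at most $2\varepsilon$, and $\|Q\|=\tilde O(1)$. Also $\langle p_i,u_i\rangle$ and $\langle q_j,v_j\rangle$ are $O(\varepsilon^2)$. We have
$$T=A+D+E',\qquad E'=\sqrt k\,P(Y-V)^T+\sqrt k\,(X-U)Q^T-E .$$
Consider the band of width $h=\kappa\log^{C_0}n$. Applying (N1) to the rows or columns of the three terms gives $\|M\circ E'\|_F=O(\varepsilon^2n\sqrt h)$. On the band,
$$(S\circ D)_-\le(S\circ T+\varepsilon^2)_-+\varepsilon^2+h+|E'|$$
entrywise. Hence
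$$\|M\circ(S\circ D)_-\|_F=\tilde O(\kappa n\sqrt h).\tag{3}$$

We now remove the symmetries. Let $P'$ be the component of $P$ orthogonal to all matrices with rows of the form $Gu_i+a_iu_i$. Then $p_i'\perp u_i$ and $U^TP'=0$. We can write
$$p_i=Gu_i+a_iu_i+p_i',\qquad q_j=-G^Tv_j+b_jv_j+q_j',$$
with $\operatorname{tr}G=0$ and $q_j'\perp v_j$. Orthogonality and Lemma 3 give
$$\|P\|_F^2\ge\sum_i\big(|Gu_i|^2-(u_i^TGu_i)^2\big)\ge\frac n{2k}\|G\|_F^2 .$$
So $\|G\|_F=O(\varepsilon\sqrt k)=\tilde O(\kappa\sqrt n)$. Next, $a_i=-u_i^TGu_i+O(\varepsilon^2)$ and $b_j=v_j^TGv_j+O(\varepsilon^2)$. By Lemma 3, $|a|+|b|=\tilde O(1+\kappa\sqrt n)$.

The terms with $G$ cancel in $D$. Thus $D'=\sqrt k(P'V^T+UQ'^T)$ has entries $D_{ij}-(a_i+b_j)A_{ij}$. On the band, the correction has Frobenius norm $O(h\sqrt{hn}\,(|a|+|b|))$, so (3) also holds for $D'$. Lemma 5 yields $\|Q'\|_F=\tilde O(\kappa\sqrt n)$.

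Finally, put $d_j=\max(1+b_j,1/2)$. If $\|G\|_F\le1/4$, then $d_j=1+b_j$ for all $j$. Otherwise $1=\tilde O(\kappa\sqrt n)$, so $|b|=\tilde O(\kappa\sqrt n)$ and we can move the difference into $Q'$. ∎

**Step 2: Refining every row.** An error that is small on average may still be aligned with one particular $u_i$. For large $k$ we prevent this by withholding that row. For each $i$ we do the following.

1. If $k$ is large, let $Y'$ be the result of Step 1 on $S$ without row $i$. If $k$ is small, let $Y'$ be its result on all of $S$.
2. Let $\bar x$ be the unit vector in the direction of $Y'^TS_i$.
3. Minimize $|(S_i\circ\sqrt kY'z)_-|$ subject to $\langle z,\bar x\rangle=1$ and $|z|\le2$.
4. Put $w_i=Y^+Y'z$, where $Y^+$ is the pseudoinverse of the matrix $Y$ of Lemma 4 for all of $S$.

The vector $Y'z$ does not depend on the rotation of $Y'$, so all $w_i$ are expressed in one basis. Let $W$ have rows $w_i$.

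**Proposition 9.** *With probability $1-o(1)$ there is a pair $(U^*,V^*)$ with margin $\gamma$ such that*
$$|u_i^*-w_i|\le\delta/2\ \text{ for all } i,\qquad\|V^*-Y\|_\sharp\le\varepsilon_1/2 .$$
*Here $\gamma$ is as in Lemma 7, and $\varepsilon_1$ and $\delta$ are fixed functions of $n$ and $k$. They satisfy $\varepsilon_1=\tilde O(\sqrt\kappa)$, with $\delta=\tilde O(\kappa^{2/3})$ for small $k$ and $\delta=\tilde O(\kappa^{2/3}+\sqrt{\kappa/k})$ for large $k$.*

*Proof.* Fix $i$ and write $u=u_i$. Take $G,Q',d$ from Proposition 8, and let $Q=Y'-V$. For $F\in\{G,Q'\}$ we have w.h.p. $|Fu|=\tilde O(\|F\|_F/\sqrt k)$. For large $k$ this holds because $u$ is independent of $F$, and for small $k$ it is trivial. So $z^*=u+Gu$ satisfies $|z^*-u|=\tilde O(\sqrt\kappa)$ and
$$\sqrt kY'z^*=d\circ A_i+\nu,\qquad\nu=\sqrt k(Q'u+QGu),\qquad|\nu|=\tilde O(\kappa\sqrt n).$$

By Lemma 4 and $\|Q\|=\tilde O(1)$, we have $|Y'^TS_i-\lambda nu|=\tilde O(\sqrt n)$. Hence $|\bar x-u|=\tilde O(\sqrt\kappa)$. A multiple of $z^*$ by a factor close to 1 is therefore feasible. Since $d>0$, the optimum is $\tilde O(\kappa\sqrt n)$.

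Write the computed minimizer as $z=t_iz^*+p$ with $p\perp u$. The constraints give $t_i=1+\tilde O(\sqrt\kappa)$, and
$$\sqrt kY'z=t_i\,d\circ A_i+t_i\nu+\sqrt kVp+\sqrt kQp.\tag{4}$$
Restrict (4) to the band of width $h=\kappa^{2/3}$. Apply Lemma 5 to the change that moves $u_i$ by $p$ and nothing else. This gives
$$\Omega\big(\sqrt{hn/\log n}\big)\,|p|\le\tilde O\big(\kappa\sqrt n+h\sqrt{hn}\big)+\tilde O(\sqrt k)\,|p| .$$
As $k/(hn)=\kappa^{1/3}$, the last term can be absorbed into the left side. We obtain $|p|=\tilde O(\kappa^{2/3})$. Since $\|Y^+\|=O(\sqrt\kappa)$ and $\|V\|=O(\kappa^{-1/2})$, equation (4) implies
$$|w_i-t_iY^+\mathrm{diag}(d)Vu_i|=\tilde O(\kappa^{2/3}).$$

For small $k$, the vector $d$ is the same for all $i$, and $d_j=1+\tilde O(\sqrt\kappa)$. For large $k$ it depends on $i$, and we replace it by $\mathbf1$. This adds an error of $\tilde O(|d-\mathbf1|/\sqrt n)=\tilde O(\kappa+\sqrt{\kappa/k})$.

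In both cases $H=Y^+\mathrm{diag}(d)V$ no longer depends on $i$, and $\|H-I\|=\tilde O(\sqrt\kappa)$. With $(U^\circ,V^\circ)$ from Lemma 7, set
$$u_i^*=t_iHu_i^\circ,\qquad v_j^*=d_jH^{-T}v_j^\circ .$$
Then $\langle u_i^*,v_j^*\rangle=t_id_j\langle u_i^\circ,v_j^\circ\rangle$, so the margin is at least $\gamma$. The two distance bounds follow from the estimates above and Lemmas 3, 4, and 7. ∎

The product $\zeta=\delta\varepsilon_1$ is now well below the margin. For small $k$ we have $\zeta=\tilde O(n^{-7/6})$. For large $k$ we have $\zeta=\kappa\cdot\tilde O(\kappa^{1/6}+k^{-1/2})$. If $C_1$ and $C$ are large enough, then
$$2\sqrt k\,\zeta\le\begin{cases}\gamma/8&\text{for small }k,\\ \gamma\sqrt s/32&\text{for large }k.\end{cases}\tag{5}$$
In particular, $\zeta\le\gamma/4$.

**Step 3: Making the decomposition exact.** We look for corrections $P$ and $Q$ to $W$ and $Y$. Put $T=\sqrt k(WY^T+PY^T+WQ^T)$. Let $\mathcal K$ be the convex set of pairs $(P,Q)$ such that, for all $i$,
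$$|p_i|\le\delta,\qquad|(S_i\circ T_i-\gamma/2)_-|\le\sqrt k\,\zeta,\qquad\|Q\|_\sharp\le\varepsilon_1 .$$
The last condition consists of exponentially many constraints, and we do not test all of them. We run the ellipsoid method with the following procedure, which either finds a violated constraint or returns a decomposition.

1. Test the first two families of constraints, and test $|q_j|\le\varepsilon_1$ for all $j$.
2. For each $i$, test $\|Q_J\|\le\varepsilon_1$, where $J$ indexes the $k$ entries of $Qp_i$ of largest magnitude.
3. If $k$ is small, return $(W+P,\,Y+Q)$.
4. If $k$ is large, apply Lemma 6 to each row, with $Z=Y+Q$, $x=w_i+p_i$, $\sigma=S_i$, and $\gamma/4$ in place of $\gamma$. If it returns a set $J$, report the constraint $\|Q_J\|\le\varepsilon_1$. Otherwise return the repaired rows together with $Z$.

*Proof of Theorem 1.* First, $\mathcal K$ is not too small. Take $P=U^*-W$ and $Q=V^*-Y$. Then $T=\sqrt kU^*V^{*T}-\sqrt kPQ^T$. By Proposition 9 and (N2), this point satisfies all constraints with their right-hand sides halved. We may assume $\delta,\varepsilon_1\ge1/n$. So $\mathcal K$ contains a ball of radius $n^{-O(1)}$, and it lies in a ball of radius $n$.

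Now let $(P,Q)$ pass the tests in items 1 and 2. Then each row of $\sqrt kPQ^T$ has $k$ entries of total norm at most $\sqrt k\zeta$, and its other entries have magnitude at most $\zeta\le\gamma/4$. Therefore
$$\big|\big(S_i\circ\sqrt k(Y+Q)(w_i+p_i)-\gamma/4\big)_-\big|\le2\sqrt k\,\zeta .$$

For small $k$, (5) shows that the returned pair has margin $\gamma/8$.

For large $k$, (5) shows that Lemma 6 applies. If it returns a set $J$, then Lemmas 3 and 4 give $\|Q_J\|\ge1/4-\varepsilon>\varepsilon_1$, so the reported constraint is indeed violated. Otherwise the returned pair has margin $\gamma/8$.

Each violated convex constraint gives a hyperplane that separates the current point from $\mathcal K$. By the volume bound, the ellipsoid method [18] can receive only polynomially many such hyperplanes. Hence the procedure returns a pair in polynomial time.

The rows of this pair have length $O(1)$, and its margin is at least $n^{-2}$. Multiplying both factors by $n^4$ and rounding to integers preserves all signs. ∎

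## IV. The Rounding Rank of Planted Matrices

The planted rank is only an upper bound on the rounding rank, and smaller decompositions were sometimes found in the experiments of [1]. Theorem 2 says that the saving is asymptotically negligible. The reason is that $S$ determines the factors so precisely that no sign pattern can be likely.

*Proof of Theorem 2.* Scaling the planted factors shows $\mathrm{rrank}_\tau(B)\le k$. For the lower bound, by passing to subsequences it suffices to treat fixed $k$ and $k\to\infty$.

Let $k$ be fixed. The vectors $u_1,\dots,u_k$ are almost surely linearly independent. So with probability $1-o(1)$, all $2^k$ patterns occur among the columns of the first $k$ rows of $B$. A hyperplane $c^\perp\subset\mathbb R^k$ cannot contain two vectors $x$ and $x'$ that round to the pattern $\mathbf 1[c>0]$ and to its complement, since then $\langle c,x-x'\rangle>0$. Hence the rounding rank is $k$.

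Now let $k\to\infty$. Call $(U,V)$ *good* if Proposition 8 holds for both $S$ and $S^T$. For a good pair,
$$(I+G^T)y_j'=d_jv_j+q_j'+G^T(y_j'-v_j).$$
The last two terms have total Frobenius norm $\tilde O(\kappa\sqrt n)$, and $d_j\ge1/2$. So after applying one linear map to the output of Step 1 and normalizing the rows, we obtain unit vectors $\hat v_j$ with
$$\sum_j|v_j-\hat v_j|^2\le n\eta^2,\qquad\eta=\tilde O(\kappa).\tag{6}$$
The linear map includes the rotation $O$, and it can be rounded to a grid with $n^{O(k^2)}$ points.

A spherical cap of radius $r$ has measure $O(r)^{k-1}$. Hence $\mathbb E\exp(-k|v-\hat v|^2/\eta^2)=O(\eta)^{k-1}$ for any fixed $\hat v$. By Markov's inequality, (6) has probability $O(\eta)^{n(k-1)}$ for fixed vectors $\hat v_j$. The same holds independently for $U$. Thus, for every fixed sign matrix $S_0$,
$$\Pr[S=S_0\text{ and }(U,V)\text{ is good}]\le n^{O(k^2)}\,\tilde O(\kappa)^{2n(k-1)}.$$

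By Warren's theorem [19], at most $O(n/r)^{2nr}$ matrices have sign rank at most $r$. Take $r=\lfloor(1-\beta)k\rfloor$ for a fixed $\beta\in(0,1)$. The logarithm of the product of the two bounds is at most
$$2nk\big(-\alpha\beta\log n+o(\log n)\big).$$
So the sign rank exceeds $r$ with probability $1-o(1)$. The rounding rank is at least the sign rank minus one. ∎

## V. Conclusions

For centered Gaussian factors, neither of the two worst-case obstacles to computing rounding rank decompositions remains. A decomposition of the planted rank can be found in polynomial time, and it needs only logarithmic precision. This holds up to nearly linear rank.

The result is asymptotic, and we have neither optimized nor implemented the algorithm. Our model has square matrices, centered factors, generating threshold zero, and no noise, so it does not cover all the synthetic data of [1]. It is natural to ask for the same guarantee for other distributions and for sparse data. It is also open whether logistic PCA itself succeeds on planted matrices, and whether their rounding rank is exactly $k$ throughout the range of Theorem 1.

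## Appendix

We first bound three integral operators on the sphere and transfer such bounds to random samples. We then prove Lemmas 4 and 5.

### A. Kernels on the Sphere

We use the following classical facts [20]. The inner product $t=\langle u,v\rangle$ has density $f(t)\propto(1-t^2)^{(k-3)/2}$. A kernel $\phi(\langle u,v\rangle)$ acts on the spherical harmonics of degree $l$ with eigenvalue $\int\phi P_lf$. Here $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$, which satisfies
$$((1-t^2)fP_l')'=-\Lambda_lfP_l,\qquad\Lambda_l=l(l+k-2).$$
A harmonic $\psi$ of degree $l$ has $\mathbb E|\nabla\psi|^2=\Lambda_l\,\mathbb E\psi^2$. Odd kernels vanish in even degrees. Put
$$g_l(t)=\int_t^1P_lf=(1-t^2)f(t)P_l'(t)/\Lambda_l .$$
For odd $l$, the known values of $P_l'(0)$ give
$$|g_l(0)|=\rho_l\,g_1(0),\qquad\rho_l=\prod_{j<l,\ j\text{ odd}}\frac j{j+k},\qquad g_1(0)=\lambda/2 .$$

**Lemma A.1.** *Let $k\ge3$, $h=o(1)$, and $t_0=h/\sqrt k$.*

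1. *The kernel $\mathrm{sign}(t)-\lambda kt$ has operator norm $\lambda/(k+1)$.*
2. *The kernel $\mathrm{sign}(t)\mathbf1[|t|\le t_0]$ has operator norm $O(h^{3/2}/\sqrt k)$.*
3. *Let $\chi(t)$ be $t$ clipped to $[-t_0,t_0]$. Its eigenvalues $\mu_l$ satisfy $\mu_1=\Theta(h/k)$ and $\Lambda_l\mu_l^2\le(3/4+o(1))\mu_1^2$ for all $l\ge2$.*

*Proof.* In odd degrees the sign kernel has eigenvalues $2g_l(0)$. The kernel $t$ has eigenvalue $1/k$ in degree one and vanishes in all other degrees. This proves the first item.

For odd $l\ge3$, the quantity $\rho_l^2\Lambda_l$ decreases with $k$. For $k=3$, the sequence $(l+1)\rho_l^2\Lambda_l$ starts at 3, and passing from $l$ to $l+2$ multiplies it by $l(l+2)/(l+1)^2<1$. Hence
$$\rho_l^2\Lambda_l\le3/(l+1).\tag{A.1}$$

The function $g_l^2+(1-t^2)f^2P_l^2/\Lambda_l$ has derivative $((1-t^2)f^2)'P_l^2/\Lambda_l\le0$ on $[0,1)$. For odd $l$ we have $P_l(0)=0$. So on $[0,t_0]$,
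$$|g_l|\le|g_l(0)|,\qquad|g_l'|=f|P_l|\le2\sqrt{\Lambda_l}\,|g_l(0)| .$$
On this interval $f=(1-o(1))f(0)$. Integrating $P_l'=\Lambda_lg_l/((1-t^2)f)$ therefore also gives $|g_l'|\le2t_0\Lambda_l|g_l(0)|$.

The second kernel has eigenvalues $2(g_l(0)-g_l(t_0))$. By the two bounds on $g_l'$, their magnitude is at most $4|g_l(0)|(t_0\sqrt{\Lambda_l})^{3/2}$. This is $O(h^{3/2}/\sqrt k)$, directly for $l=1$, and by (A.1) and $\Lambda_l\le l^2k$ for $l\ge3$.

Finally, $\mu_l=2\int_0^{t_0}g_l$ for odd $l$. Thus $\mu_1=(1-o(1))2t_0g_1(0)$ and $|\mu_l|\le2t_0\rho_lg_1(0)$. The third item follows from (A.1). ∎

**Lemma A.2.** *Let $K(u,v)$ be a kernel whose values are square matrices of order at most $n$, and let $\|K\|_{\rm op}$ be the norm of its integral operator. Suppose that $\|K(u,v)\|\le b$, $\|\mathbb E_vKK^T\|\le\sigma^2$, and $\|\mathbb E_uK^TK\|\le\sigma^2$ everywhere. Then w.h.p. the block matrix $(K(u_i,v_j))_{ij}$ has norm at most $1.01n\|K\|_{\rm op}+\tilde O(\sigma\sqrt n+b)$.*

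*Proof.* Let $C_j$ be the $j$th block column. By (1), applied with $v_j$ fixed, w.h.p. $\|C_j\|^2\le r=\tilde O(n\sigma^2+b^2)$ for all $j$. Replace the columns that violate this bound by zero, which only decreases $\mathbb E\,C_jC_j^T$. Applying (1) with $U$ fixed bounds the squared norm of the block matrix by $1.01n\|\mathbb E_vC_1C_1^T\|+\tilde O(r)$.

The matrix $\mathbb E_vC_1C_1^T$ is the Gram matrix of the operators $K_i:x\mapsto K(u_i,\cdot)^Tx$, which map into $L^2$. Its norm is therefore $\|\sum_iK_iK_i^*\|$. By (1), this is w.h.p. at most $1.01n\|K\|_{\rm op}^2+\tilde O(\sigma^2)$. ∎

### B. Proof of Lemma 4

Put $N=S-\lambda kUV^T$. Lemmas A.1 and A.2 give
$$\|N\|\le1.01\lambda n/(k+1)+\tilde O(\sqrt n)\le0.3\lambda n.\tag{A.2}$$

**The norm $\|S\|_\sharp$.** Given $U$, the columns of $S$ are independent and have second moment matrix $\Gamma_{ii'}=\frac2\pi\arcsin\langle u_i,u_{i'}\rangle$. We have $\arcsin t=t+O(|t|^3)$, and w.h.p. $|\langle u_i,u_{i'}\rangle|=\tilde O(k^{-1/2})$ for all $i\ne i'$. With Lemma 3, this shows that every principal $k\times k$ submatrix of $\Gamma$ has norm $\tilde O(1)$.

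We claim that $\|S\|_\sharp=\tilde O(\sqrt n)$. For $k\le\sqrt n$ this follows from Hoeffding's inequality, since the entries of $SS^T/n-\Gamma$ are w.h.p. $\tilde O(n^{-1/2})$. For $k>\sqrt n$ it follows from $\|S\|_\sharp\le\lambda k\|U\|_\sharp\|V\|+\|N\|$ and (A.2).

**The matrix $\Xi=SV-\lambda nU$.** Fix $U$, a unit vector $a\in\mathbb R^n$ with at most $k$ nonzero entries, and a unit vector $w\in\mathbb R^k$. Put $\xi=S^Ta$ and $\eta=\sqrt kVw$. Then
$$\sqrt k\,a^T\Xi w=\sum_j(\xi_j\eta_j-\mathbb E\,\xi_j\eta_j).$$
The terms are independent, $|\xi_j|\le\sqrt k$, and $\mathbb E\xi_j^2=\tilde O(1)$.

Let $\beta$ be a large constant multiple of $\sqrt{\log n}$. Call $j$ *exceptional* if $|\xi_j|>\kappa^{-1/2}$ or $|\eta_j|>\beta$. We bound three contributions.

- Set the exceptional products to zero. By Bernstein's inequality, the resulting sum deviates from its mean by $\tilde O(\sqrt{nk})$, except with probability $n^{-20k}$.
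- By the bound on $\|S\|_\sharp$ and (N2), the set $J$ of exceptional indices has size $\tilde O(k)$. Its contribution is at most $|\xi|\sqrt k\|V_J\|=\tilde O(\sqrt{nk})$.
- The expected exceptional contribution is at most $n\beta\sqrt\kappa\,\mathbb E\xi_1^2+1=\tilde O(\sqrt{nk})$.

Take a union bound over the supports of $a$ and over $1/4$-nets for $a$ and $w$. This gives $\|\Xi\|_\sharp=\tilde O(\sqrt n)$. The same bounds hold for $S^T$.

**The singular vectors.** Let $\bar U$ and $\bar V$ be the orthonormal polar factors of $U$ and $V$. They are within $\tilde O(\sqrt\kappa)$ of $\sqrt\kappa U$ and $\sqrt\kappa V$ in spectral norm. From $NV=\Xi+\lambda nU(I-\kappa V^TV)$ and (N1) we get $\|N\bar V\|=\tilde O(\lambda n\sqrt\kappa)$, and likewise for $N^T\bar U$. So, up to an error of norm $\tilde O(\sqrt\kappa)$, the matrix $S/(\lambda n)$ is the orthogonal direct sum of $\bar U\bar V^T$ and a matrix of norm at most $0.3$.

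Let $\hat U\Sigma\hat V^T$ be the rank-$k$ truncated SVD of $S$. By the perturbation theorems of Weyl and Wedin, $\Sigma/(\lambda n)$, $\hat UO$, and $\hat VO$ are within $\tilde O(\sqrt\kappa)$ of $I$, $\bar U$, and $\bar V$. One rotation $O$ serves both sides because $\hat U^TS\hat V=\Sigma$.

Put $X_0=\hat UO/\sqrt\kappa$ and $Y_0=\hat VO/\sqrt\kappa$. Then $\|Y_0-V\|=\tilde O(1)$ and
$$X_0=SY_0\,O^T\Sigma^{-1}O=\big(\lambda nU+\Xi+S(Y_0-V)\big)\,O^T\Sigma^{-1}O .$$
The bounds on $\|\Xi\|_\sharp$ and $\|S\|_\sharp$ give $\|X_0-U\|_\sharp=\tilde O(\sqrt\kappa)$. Normalizing multiplies each row by $1+\tilde O(\sqrt\kappa)$, which preserves this bound. The argument for $Y$ is symmetric. ∎

### C. Proof of Lemma 5

The bound on the rows and columns of $M$ follows from the scalar Chernoff bound. Put $\Phi=\|P\|_F+\|Q\|_F$. We show that $D$ is large on the band, that it is spread out, and that it is almost uncorrelated with $S$ there.

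**$D$ is large on the band.** For $p\perp u$, differentiating $\mathbb E_v[\chi(\langle u,v\rangle)\langle p,v\rangle]=\mu_1\langle p,u\rangle$ with respect to $u$ in the direction $p$ gives $\mathbb E_v[\chi'(\langle u,v\rangle)\langle p,v\rangle^2]=\mu_1|p|^2$. Note that $M_{ij}=\chi'(\langle u_i,v_j\rangle)$ and $n\mu_1=\Omega(\log^{C_0}n)$. By the matrix Chernoff bound, w.h.p.
$$\sum_jM_{ij}\langle p_i,v_j\rangle^2\ge0.98\,n\mu_1|p_i|^2\tag{A.3}$$
for all $i$ and all $p_i\perp u_i$. The same holds for the columns.

For the cross term, let $\Pi_u$ be the projection onto $u^\perp$ and put $\chi_0(t)=\chi(t)-k\mu_1t$. The operator $\mathcal X$ with kernel $\chi_0$ has eigenvalue zero in degrees zero and one, and eigenvalue $\mu_l$ in every degree $l\ge2$. Consider
$$K(u,v)=\chi_0'(\langle u,v\rangle)\,(\Pi_uv)(\Pi_vu)^T .$$
Let $p(u)$ and $q(v)$ be tangent vector fields, and let $p^1,\dots,p^k$ be the coordinates of $p$. Then
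$$\mathbb E\,p(u)^TK(u,v)q(v)=\mathbb E_v\sum_{a=1}^kv^a\,\langle\nabla(\mathcal Xp^a)(v),q(v)\rangle .$$
Since $|v|=1$, the Cauchy–Schwarz inequality bounds the right side by
$$\Big(\sum_a\mathbb E|\nabla\mathcal Xp^a|^2\Big)^{1/2}\big(\mathbb E|q|^2\big)^{1/2}.$$
By Lemma A.1, $\|K\|_{\rm op}\le(\sqrt3/2+o(1))\mu_1$.

Apply Lemma A.2 with $b=O(1)$ and $\sigma^2=O(h/k)$. For $C_0$ large, we obtain
$$\Big|\sum_{i,j}(M_{ij}-k\mu_1)\langle p_i,v_j\rangle\langle u_i,q_j\rangle\Big|\le0.9\,n\mu_1\|P\|_F\|Q\|_F .$$
The subtracted term equals $k\mu_1\sum_jq_j^T(U^TP)v_j$, which is zero by hypothesis. Together with (A.3), this gives
$$\sum_{i,j}M_{ij}D_{ij}^2=\Omega(hn\Phi^2).\tag{A.4}$$

**$D$ is spread out.** Put $\omega_{ij}=|p_i|+|q_j|$ and $\beta=2\max(\|U\|_\sharp,\|V\|_\sharp)$. Suppose that $|D_{ij}|>\beta\omega_{ij}$. The larger of the two summands of $D_{ij}$ then has magnitude at least $|D_{ij}|/2>\beta\omega_{ij}/2$. By (N2), it is among the $k$ largest of its kind in its row or column. All such entries therefore contribute $O(k\beta^2\Phi^2)=o(hn\Phi^2)$ to (A.4). Hence
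$$\sum_{i,j}M_{ij}\omega_{ij}|D_{ij}|=\Omega\big(hn\Phi^2/\sqrt{\log n}\big).\tag{A.5}$$

**$D$ is almost uncorrelated with $S$.** Let $Z=S\circ M$. Lemmas A.1 and A.2 give $\|Z\|\le\theta$ for some $\theta=\tilde O(nh^{3/2}/\sqrt k+\sqrt{hn})$. By Lemma A.1 and Bernstein's inequality for vectors, the same bound holds for the length of each row of $ZV$ and of $Z^TU$. Consequently,
$$\Big|\sum_{i,j}Z_{ij}|p_i|\langle p_i,v_j\rangle\Big|\le\theta\|P\|_F^2,\qquad\Big|\sum_{i,j}Z_{ij}\big\langle p_i,|q_j|v_j\big\rangle\Big|\le\theta\|P\|_F\|Q\|_F .$$
The same bounds hold with rows and columns exchanged. Therefore
$$\Big|\sum_{i,j}M_{ij}\omega_{ij}S_{ij}D_{ij}\Big|\le\sqrt k\,\theta\,\Phi^2=hn\Phi^2\cdot\tilde O\big(\sqrt h+\sqrt{\kappa/h}\big).$$
The hidden factor does not depend on $C_0$. For $C_0$ large, this is negligible compared with (A.5).

Since $2(S_{ij}D_{ij})_-=|D_{ij}|-S_{ij}D_{ij}$, we conclude that
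$$\sum_{i,j}M_{ij}\omega_{ij}(S_{ij}D_{ij})_-=\Omega\big(hn\Phi^2/\sqrt{\log n}\big).$$
Finally, $\sum_{i,j}M_{ij}\omega_{ij}^2=O(hn\Phi^2)$, and the lemma follows from the Cauchy–Schwarz inequality. ∎
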